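\documentclass{siamart220329}
\usepackage{amsmath,amssymb}

\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{Lower bounds for the total \lowercase{$f$}-centrality and nonbacktracking centrality of undirected temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the total walk-based centrality of a temporal network can be when the mean degree of each time frame is prescribed. For undirected frames with nonnegative weights, and more generally for balanced ones, we prove that regular frames minimize the weighted number of time-respecting walks of every length. Hence they minimize the total $f$-centrality for every $f$ with nonnegative Taylor coefficients. This extends the Mulholland--Smith--Blakley--Roy inequality from one matrix to time-ordered products. For undirected frames with weights at most one, the same lower bound holds for nonbacktracking walks after each mean degree is reduced by two (and truncated at zero). The constant two is optimal even for arbitrarily large mean degrees, whereas the Moore bound for static graphs involves the constant one. For simple frames with no edge in common, we recover the constant one in a sharp bound for nonbacktracking Katz centrality. The main tool, proved in an appendix, is a level-set inequality for iterated integrals.
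\end{abstract}

\begin{keywords}
temporal network, $f$-centrality, nonbacktracking walk, Blakley--Roy inequality, Moore bound, edge-ordered graph
\end{keywords}

\section{Introduction}
Many systems are naturally modelled by a \emph{temporal network}, that is, a sequence of graphs, called time frames, on a common set of nodes. A walk on such a network must use its edges in chronological order. The number of walks therefore depends on when each edge is present, and a node with many edges is of little use to a walker who reaches it too late.

\emph{Walk-based centrality measures} turn these counts into scores for the nodes. Katz centrality was extended to temporal networks in \cite{GPHE}, and general $f$-centralities and their nonbacktracking versions in \cite{AHNW22,AHNW24}. Noferini, Vrontos and Wood \cite{NVW} then showed that all $f$-centralities, as well as nonbacktracking Katz centrality, can be obtained from one block triangular matrix $\mathcal{A}$, the time-evolving adjacency matrix. Their purpose was efficient computation on networks with many edges.

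In this paper we study an extremal question about the same objects. \emph{If we know only how many edges each time frame has, how much centrality must the network have in total?} In other words, can the edges be placed so that the arrow of time destroys most of the walks?

For a static undirected graph with $n$ nodes and mean degree $d$, the answer is classical. There are at least $nd^k$ walks of length $k$, by the inequality of Mulholland and Smith \cite{MS} and Blakley and Roy \cite{BR}. If the graph is simple and all degrees are at least two, there are at least $nd(d-1)^{k-1}$ nonbacktracking walks of length $k$; this is the estimate behind the Moore bound of Alon, Hoory and Linial \cite{AHL}. Recent extensions of the first inequality \cite{Saglam,Wilson} compare walks of different lengths on one fixed graph. For ordered edges, the closest result that we know is due to Graham and Kleitman \cite{GK}: an edge-ordered graph of mean degree $d$ has an increasing trail of length at least $d$. That theorem, like the later work on increasing paths (see \cite{BKPSTW}), concerns existence rather than enumeration. The static inequalities cannot be applied one frame at a time, because the walks of one frame may all end at nodes that are isolated in the next.

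We show that, for undirected frames, these losses are always compensated. Let $d_1,\dots,d_N$ be the mean degrees of the frames, and let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$. We prove that
\begin{equation}\label{eq:intro1}
\text{total weight of the walks of length $k$}\ \geq\ n\,h_k(d_1,\dots,d_N),
\end{equation}
with equality for a given $k\geq2$ exactly when every frame is regular. This determines the minimum of every total $f$-centrality over weighted undirected frames. The Katz case also follows from a standard convexity argument (Remark~\ref{rem:easy}), but that argument does not separate walks by length. If the weights are at most one, we prove moreover that
\begin{equation}\label{eq:intro2}
\begin{gathered}
\text{total weight of the nonbacktracking walks of length $k$}\\
\geq\ n\,h_k\big((d_1-2)_+,\dots,(d_N-2)_+\big),
\end{gathered}
\end{equation}
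where $a_+=\max\{a,0\}$. The static theory suggests that $2$ could be replaced by $1$ once the frames have enough edges. In fact no constant smaller than $2$ works, however large the mean degrees are. To our knowledge, \eqref{eq:intro1} and \eqref{eq:intro2} have not been considered before.

Section~\ref{sec:bg} fixes the notation and states the known results that we need. Section~\ref{sec:main} contains the main results, Theorems~\ref{thm:walks} and~\ref{thm:rules}, which are more general forms of \eqref{eq:intro1} and \eqref{eq:intro2}. It also gives sharp nonbacktracking bounds when no edge recurs, including a counting version of the Graham--Kleitman theorem. Section~\ref{sec:examples} is devoted to examples, and proves the optimality of the constant $2$. The analytic tool common to both main theorems is proved in Appendix~\ref{sec:app}.

\section{Background}\label{sec:bg}
\subsection{Time-evolving networks and $f$-centralities}
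The set of nodes is always $V=\{1,\dots,n\}$. We write $\bone_S$ for the indicator vector of $S\subseteq V$, and $\bone=\bone_V$.

\begin{definition}[Time-evolving network]
A time-evolving, or temporal, network $\G=(G_{[1]},\dots,G_{[N]})$ is a sequence of weighted digraphs on $V$, possibly with loops, with adjacency matrices $A_{[\tau]}\in\R_{\geq0}^{n\times n}$. The \emph{mean degree} of frame $\tau$ is $d_\tau:=\bone^TA_{[\tau]}\bone/n$. A frame with adjacency matrix $A$ is called
\begin{itemize}
\item \emph{undirected} if $A=A^T$;
\item \emph{simple} if it is undirected, has no loops, and all its weights equal $1$;
\item \emph{balanced} if $A\bone=A^T\bone$;
\item \emph{regular} if it is balanced and $A\bone$ is a multiple of $\bone$.
\end{itemize}
\end{definition}

\begin{definition}[Walk of length $k$]
A walk of length $k$ consists of nodes $i_0,\dots,i_k$ and frame indices $\tau_1\leq\dots\leq\tau_k$ such that $i_{\ell-1}\to i_\ell$ is an edge of $G_{[\tau_\ell]}$ for each $\ell$. Its weight is $\prod_{\ell=1}^k(A_{[\tau_\ell]})_{i_{\ell-1}i_\ell}$.
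\end{definition}

The total weight of the walks of length $k$ from $i$ to $j$ is thus the $(i,j)$ entry of
\[
H_k(\G):=\sum_{1\leq\tau_1\leq\dots\leq\tau_k\leq N}A_{[\tau_1]}\cdots A_{[\tau_k]},\qquad H_0(\G):=I .
\]
The same sum with scalars $\lambda_\tau$ in place of the matrices $A_{[\tau]}$ is $h_k(\lambda_1,\dots,\lambda_N)$. As shown in \cite[Section 3]{NVW}, $H_k(\G)$ is the sum of the blocks in the first block row of $\mathcal{A}^k$, where
\[
\mathcal{A}=\begin{pmatrix}A_{[1]}&A_{[2]}&\cdots&A_{[N]}\\ &A_{[2]}&\cdots&A_{[N]}\\ &&\ddots&\vdots\\ &&&A_{[N]}\end{pmatrix}.
\]
The spectral radius of this matrix is $\rho(\mathcal{A})=\max_\tau\rho(A_{[\tau]})$.

\begin{definition}[$f$-centrality \cite{AHNW22,NVW}]\label{def:f}
Let $f(z)=\sum_{k\geq0}c_kz^k$ have coefficients $c_k\geq0$ and radius of convergence $R>0$, and let $0<t<R/\rho(\mathcal{A})$. Set
\[
F(\G,t):=\sum_{k\geq0}c_kt^kH_k(\G).
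\]
The vector of $f$-centralities is $F(\G,t)\bone$, and the \emph{total} $f$-centrality is $\bone^TF(\G,t)\bone$.
\end{definition}

Katz centrality corresponds to $f(z)=(1-z)^{-1}$, for which
\[
F(\G,t)=(I-tA_{[1]})^{-1}\cdots(I-tA_{[N]})^{-1}.
\]
For general $f$, and already for the exponential, $F(\G,t)$ differs from the product of the matrices $f(tA_{[\tau]})$. The static result that we shall generalize is the following.

\begin{theorem}[Walks on a static network \cite{BR,MS}]\label{thm:BR}
If $A\in\R_{\geq0}^{n\times n}$ is symmetric and $x\in\R_{\geq0}^n$ satisfies $x^Tx=1$, then $x^TA^kx\geq(x^TAx)^k$ for all $k\geq1$.
\end{theorem}

\subsection{Nonbacktracking walks and exclusion rules}
A walk is \emph{nonbacktracking} if $i_{\ell+1}\neq i_{\ell-1}$ for $1\leq\ell<k$, whether or not the two edges involved lie in the same frame. Let $P_k(\G)\in\R^{n\times n}$ be the matrix that enumerates, with weights, the nonbacktracking walks of length $k$ by their endpoints, and put
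\[
P(\G,t):=\sum_{k\geq0}t^kP_k(\G).
\]
When the series converges, $P(\G,t)\bone$ is the nonbacktracking Katz centrality computed in \cite{NVW}. If $\G$ is a single simple graph, with adjacency matrix $A$ and diagonal degree matrix $D$, then wherever the series converges \cite{GHN}
\begin{equation}\label{eq:deformed}
\big(I-tA+t^2(D-I)\big)\,P(\G,t)=(1-t^2)I .
\end{equation}

Our method applies to a wider class of restrictions.

\begin{definition}[Exclusion rule]\label{def:rule}
Let $0\leq r\leq n$ be an integer. An \emph{$r$-rule} $X$ assigns to every finite nonempty sequence of nodes $i_0\cdots i_\ell$ a set $X(i_0\cdots i_\ell)$ of at most $r$ nodes. A walk of length $k$ \emph{obeys} $X$ if $i_{\ell+1}\notin X(i_0\cdots i_\ell)$ for $0\leq\ell<k$. We write $H_k^X(\G)$ for the matrix that enumerates such walks with weights.
\end{definition}

The only $0$-rule gives $H_k(\G)$, and the $1$-rule that excludes $i_{\ell-1}$ gives $P_k(\G)$. Excluding $i_{\ell-1},\dots,i_{\ell-r}$ removes short cycles, as in the non-cycling centralities of \cite{AHN}.

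\section{Lower bounds for walk-based centralities on time-evolving networks}\label{sec:main}

\subsection{The capacity of a time frame}
Both main theorems rest on an induction on the length of the walks. For the induction to close, we must count walks whose last edge enters a prescribed set of nodes, and allow that set to vary with time. We therefore need a measure of the size of a set of nodes within a frame.

For $B\in\R_{\geq0}^{n\times n}$ and $z\in\R_{\geq0}^n$, define the vector $B\diamond_rz$ by
\begin{equation}\label{eq:diamond}
(B\diamond_rz)_i:=\min_{Y\subseteq V,\ |Y|\leq r}\ \sum_{j\notin Y}B_{ij}z_j .
\end{equation}
This is the product $Bz$ with the $r$ largest terms of each row discarded. In particular, $B\diamond_0z=Bz$.

\begin{definition}[Capacity]\label{def:cap}
An \emph{$r$-capacity} for $B\in\R_{\geq0}^{n\times n}$ is a function $\nu:2^V\to\R_{\geq0}$ such that $\nu(\emptyset)=0$ and
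\begin{equation}\label{eq:cap}
\nu(S)\leq\nu(S')+\sum_{i\notin S'}(B\diamond_r\bone_S)_i\qquad\text{for all }S,S'\subseteq V .
\end{equation}
\end{definition}

Condition \eqref{eq:cap} involves one frame only. The next proposition, proved in Appendix~\ref{sec:app}, shows that no compatibility between different frames is required.

\begin{proposition}\label{prop:key}
Let $\G$ be a time-evolving network, let $X$ be an $r$-rule, and let $x\in\R^n$ have positive entries and satisfy $x^Tx=1$. For each $\tau$, let $\nu_\tau$ be an $r$-capacity for $B_\tau:=\operatorname{diag}(x)A_{[\tau]}\operatorname{diag}(x)$. Then, for all $k\geq1$,
\[
x^TH_k^X(\G)\,x\ \geq\ h_k\big(\nu_1(V),\dots,\nu_N(V)\big).
\]
The inequality is strict if $k\geq2$ and $(B_\tau\diamond_r\bone)_i<x_i^2\,\nu_\tau(V)$ for some $i$ and $\tau$.
\end{proposition}

\subsection{Classical $f$-centralities}
For unrestricted walks on a balanced frame, the total weight of the edges entering a set is a capacity. This yields our first main result. Its proof does not use Theorem~\ref{thm:BR}, which it contains as the case $N=1$.

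\begin{theorem}[Walks on a time-evolving network]\label{thm:walks}
Let $\G$ be a time-evolving network. Suppose that $x\in\R^n$ has positive entries, $x^Tx=1$, and $A_{[\tau]}x=A_{[\tau]}^Tx$ for all $\tau$. Then, for all $k\geq1$,
\begin{equation}\label{eq:walks}
x^TH_k(\G)\,x\ \geq\ h_k\big(x^TA_{[1]}x,\dots,x^TA_{[N]}x\big).
\end{equation}
For any given $k\geq2$, equality holds if and only if $x$ is an eigenvector of every $A_{[\tau]}$. If the frames are undirected, \eqref{eq:walks} holds for all $x\in\R_{\geq0}^n$ with $x^Tx=1$.
\end{theorem}

\begin{proof}
Let $B_\tau$ be as in Proposition~\ref{prop:key}, and put $\lambda_\tau:=x^TA_{[\tau]}x$. The hypothesis on $x$ gives $B_\tau\bone=B_\tau^T\bone$. Define $\nu_\tau(S):=\bone^TB_\tau\bone_S$. For all $S,S'\subseteq V$,
\[
\nu_\tau(S)-\sum_{i\notin S'}(B_\tau\bone_S)_i=\bone_{S'}^TB_\tau\bone_S\leq\bone_{S'}^TB_\tau\bone=\bone_{S'}^TB_\tau^T\bone=\nu_\tau(S').
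\]
Hence $\nu_\tau$ is a $0$-capacity with $\nu_\tau(V)=\lambda_\tau$, and \eqref{eq:walks} follows from Proposition~\ref{prop:key}.

If $x$ is a common eigenvector, its eigenvalues are the $\lambda_\tau$, and equality is clear. Otherwise $A_{[\tau]}x\neq\lambda_\tau x$ for some $\tau$. The numbers
\[
(B_\tau\bone)_i-x_i^2\lambda_\tau=x_i\,(A_{[\tau]}x-\lambda_\tau x)_i,\qquad i\in V,
\]
then sum to zero and are not all zero. One of them is negative, so \eqref{eq:walks} is strict for $k\geq2$. The last assertion follows by continuity.
\end{proof}

Taking $x=\bone/\sqrt n$ proves \eqref{eq:intro1} for all balanced frames. Multiplying by $c_kt^k$ and summing over $k$ answers our question for $f$-centralities.

\begin{corollary}[Minimum total $f$-centrality]\label{cor:f}
Let $\G$ have balanced frames with mean degrees $d_1,\dots,d_N$, and let $f$ and $t$ be as in Definition~\ref{def:f}. Then
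\begin{equation}\label{eq:f}
\bone^TF(\G,t)\bone\ \geq\ n\sum_{k\geq0}c_kt^kh_k(d_1,\dots,d_N).
\end{equation}
If $c_k>0$ for some $k\geq2$, equality holds if and only if every frame is regular. For Katz centrality, the right-hand side is $n\prod_\tau(1-td_\tau)^{-1}$.
\end{corollary}

Any nonnegative mean degrees are realized by uniformly weighted complete graphs, so \eqref{eq:f} is the exact minimum. It can be read as a Jensen inequality for the nonsymmetric matrix $\mathcal{A}$. Indeed, let $\mathcal{D}$ be the $N\times N$ matrix obtained by replacing each block of $\mathcal{A}$ with its mean row sum. Then \eqref{eq:f} says that the mean of the first $n$ entries of $f(t\mathcal{A})\bone$ is at least the first entry of $f(t\mathcal{D})\bone$.

Another choice of $x$ compares a temporal network with its average over time.

\begin{corollary}[Averaging over time]\label{cor:avg}
Let $\G$ have undirected frames, and let $\overline{\G}$ consist of $N$ copies of the frame with adjacency matrix $\overline{A}:=\frac1N\sum_\tau A_{[\tau]}$. For $f$ and $t$ as in Definition~\ref{def:f},
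\[
\|F(\G,t)\|_2\geq\|F(\overline{\G},t)\|_2 .
\]
If the averaged frame is regular, then also $\bone^TF(\G,t)\bone\geq\bone^TF(\overline{\G},t)\bone$.
\end{corollary}

\begin{proof}
By symmetry and the triangle inequality, $\mu:=\rho(\overline{A})\leq\rho(\mathcal{A})$, so $F(\overline{\G},t)$ is defined. Let $x\geq0$ be a unit eigenvector of $\overline{A}$ for $\mu$. The numbers $x^TA_{[\tau]}x$ have mean $\mu$. The polynomial $h_k$ is symmetric, and by \eqref{eq:hk} it is convex on $\R^N_{\geq0}$. Hence \eqref{eq:walks} gives
\[
x^TH_k(\G)x\geq h_k(\mu,\dots,\mu)=\binom{N+k-1}{k}\mu^k .
\]
Since $H_k(\overline{\G})=\binom{N+k-1}{k}\overline{A}^k$, we obtain
\[
\|F(\G,t)\|_2\geq x^TF(\G,t)x\geq x^TF(\overline{\G},t)x=\|F(\overline{\G},t)\|_2 .
\]
In the regular case we may take $x=\bone/\sqrt n$.
\end{proof}

\begin{remark}\label{rem:easy}
{\rm For undirected frames, the Katz case of \eqref{eq:f} has a shorter proof, of a kind familiar from periodic-parabolic eigenvalue problems \cite{HSV}. Let $x$ be a positive unit vector, and let $p'=Ap$ with $p$ positive and $A$ symmetric and nonnegative. The inequality of arithmetic and geometric means gives $(\sum_ix_i^2\log p_i)'\geq x^TAx$. Starting from $p=x$, integrating over successive frames, and using the concavity of the logarithm, one finds
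\[
x^Te^{\xi_1A_{[1]}}\cdots e^{\xi_NA_{[N]}}x\geq\exp\Big(\sum_\tau\xi_\tau\,x^TA_{[\tau]}x\Big),\qquad \xi_\tau\geq0.
\]
Averaging over independent exponential variables $\xi_\tau$ of mean $t$ gives the Katz bound. Repeating the frames periodically gives $\rho(\prod_\tau e^{A_{[\tau]}})\geq\rho(e^{\sum_\tau A_{[\tau]}})$, an inequality proposed in \cite{SKEM}. We claim no novelty for this argument. It compares the values of two power series, whereas Theorem~\ref{thm:walks} compares their coefficients, as is needed for a general $f$.}
\end{remark}

\subsection{Nonbacktracking centralities}
Under an exclusion rule, part of the weight leaving each node is unavailable at every step. Subtracting this loss afresh at each step would give a bound that becomes trivial for long walks. The capacity constructed below subtracts it only twice, once at the tails of the edges and once at their heads.

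\begin{theorem}[Walks obeying an exclusion rule]\label{thm:rules}
Let $\G$ have undirected frames, and let $X$ be an $r$-rule. Let $\omega_{\tau,i}$ be the sum of the $r$ largest entries in row $i$ of $A_{[\tau]}$, and put $\overline{\omega}_\tau:=\frac1n\sum_i\omega_{\tau,i}$. Then, for all $k\geq1$,
\[
\bone^TH_k^X(\G)\bone\ \geq\ n\,h_k\big((d_1-2\overline{\omega}_1)_+,\dots,(d_N-2\overline{\omega}_N)_+\big).
\]
\end{theorem}

\begin{proof}
We use Proposition~\ref{prop:key} with $x=\bone/\sqrt n$, so that $B_\tau=A_{[\tau]}/n$. Fix a frame and omit the index $\tau$. For $U,W,S\subseteq V$, define
\[
\beta(U,W):=\bone_U^TA\bone_W-\sum_{i\in U}\omega_i-\sum_{j\in W}\omega_j,\qquad
\nu(S):=\frac1n\max_{U\subseteq V,\ W\subseteq S}\beta(U,W).
\]
The choice $U=W=\emptyset$ shows that $\nu\geq0$, and $\nu(\emptyset)=0$ because $\omega_i\geq0$. The choice $U=W=V$ then shows that $\nu(V)\geq(d-2\overline{\omega})_+$.

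To verify \eqref{eq:cap}, let $S,S'\subseteq V$, and let $(U,W)$ attain the maximum that defines $\nu(S)$. For every $i$, the number $(A\diamond_r\bone_S)_i$ is nonnegative, and
\[
(A\diamond_r\bone_S)_i\geq(A\bone_S)_i-\omega_i\geq(A\bone_W)_i-\omega_i .
\]
Since $A$ is symmetric, so is $\beta$. Therefore
\begin{align*}
n\,\nu(S)&=\beta(U\cap S',W)+\sum_{i\in U\setminus S'}\big((A\bone_W)_i-\omega_i\big)\\
&\leq\beta(W,U\cap S')+\sum_{i\notin S'}(A\diamond_r\bone_S)_i
\ \leq\ n\,\nu(S')+\sum_{i\notin S'}(A\diamond_r\bone_S)_i .
\end{align*}
Thus $\nu$ is an $r$-capacity for $A/n$. The result follows because $h_k$ is nondecreasing in each variable on $\R_{\geq0}^N$.
\end{proof}

If the weights are at most one, then $\overline{\omega}_\tau\leq r$. The case $r=1$ gives \eqref{eq:intro2}.

\begin{corollary}[Nonbacktracking walks]\label{cor:nbt}
Let $\G$ have undirected frames with weights at most $1$. Then, for all $k\geq1$,
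\begin{equation}\label{eq:nbt}
\bone^TP_k(\G)\bone\ \geq\ n\,h_k\big((d_1-2)_+,\dots,(d_N-2)_+\big).
\end{equation}
Consequently, if $t>0$ and $P(\G,t)$ converges, then $t(d_\tau-2)_+<1$ for all $\tau$, and
\begin{equation}\label{eq:nbtkatz}
\bone^TP(\G,t)\bone\ \geq\ n\prod_{\tau=1}^N\frac{1}{1-t(d_\tau-2)_+}.
\end{equation}
\end{corollary}

If all the mean degrees are at least $\delta>2$, the right-hand side of \eqref{eq:nbt} is at least $(1-2/\delta)^k\,n\,h_k(d_1,\dots,d_N)$. For regular frames, the left-hand side is at most $n\,h_k(d_1,\dots,d_N)$. Hence, for fixed $k$, the bound is asymptotically exact on the dense networks considered in \cite{NVW}. Taking $r=k-1$ in Theorem~\ref{thm:rules} shows likewise that a network with simple frames has at least $n\,h_k((d_1-2k+2)_+,\dots,(d_N-2k+2)_+)$ walks of length $k<n$ that repeat no node.

\subsection{Networks without recurring edges}
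We call simple frames \emph{edge-disjoint} if each pair of nodes is joined in at most one of them. In this case \eqref{eq:nbtkatz} can be improved to a bound that is attained.

\begin{theorem}[Edge-disjoint frames]\label{thm:disjoint}
Let $\G$ have simple, edge-disjoint frames. If $0<t<1$ and $P(\G,t)$ converges, then $t(d_\tau-1)<1$ for all $\tau$, and
\[
\bone^TP(\G,t)\bone\ \geq\ n\prod_{\tau=1}^N\frac{1+t}{1-t(d_\tau-1)} .
\]
Equality holds if and only if every frame is regular.
\end{theorem}

\begin{proof}
A backtracking step uses the same edge twice, so it can only occur within one frame. Thus $P(\G,t)$ is the ordered product of the series of the individual frames, each of which converges. Let $D_{[\tau]}$ be the degree matrix of frame $\tau$, and put $M_\tau:=I-tA_{[\tau]}+t^2(D_{[\tau]}-I)$. By \eqref{eq:deformed}, $M_\tau^{-1}$ exists and is nonnegative, and
\[
P(\G,t)=(1-t^2)^NM_1^{-1}\cdots M_N^{-1}.
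\]
Choose $\gamma>0$ so large that all the symmetric matrices $C_\tau:=I-M_\tau/\gamma$ are nonnegative. If $z\geq0$ is a Perron vector of $C_\tau$, then $z=\gamma(1-\rho(C_\tau))M_\tau^{-1}z$, which forces $\rho(C_\tau)<1$. In particular, $M_\tau$ is positive definite.

We may now apply the Katz case of Corollary~\ref{cor:f}, with parameter $1$, to the network with adjacency matrices $C_\tau$. It gives
\[
\bone^TM_1^{-1}\cdots M_N^{-1}\bone\geq n\prod_\tau\big(\bone^TM_\tau\bone/n\big)^{-1},
\]
with equality if and only if every $M_\tau\bone$ is a multiple of $\bone$. Finally,
\[
M_\tau\bone=(1-t)\big((1+t)\bone-tD_{[\tau]}\bone\big),
\]
so that $0<\bone^TM_\tau\bone/n=(1-t)(1-t(d_\tau-1))$. All the assertions follow.
\end{proof}

When the frames are matchings, there is also a sharp bound for each length. Its proof is a discrete counterpart of Appendix~\ref{sec:app}. Extending a path by the next edge at its endpoint, and losing one path per node, is a known device in existence proofs; see \cite{FJKMV}, which builds on an idea of Perles. To count walks, we instead extend by the $g$-th next edge and sum over $g$.

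\begin{theorem}[Edge-disjoint matchings]\label{thm:match}
Let the frames of $\G$ be simple, edge-disjoint matchings, and write $d_1+\dots+d_N=p+\theta$ with $p$ an integer and $0\leq\theta<1$. Then, for all $k\geq1$,
\[
\bone^TP_k(\G)\bone\ \geq\ n\left[\binom pk+\theta\binom p{k-1}\right].
\]
For every such $p\geq0$ and every rational $\theta$, some network attains equality for all $k$.
\end{theorem}

\begin{proof}
Here a walk is nonbacktracking if and only if $\tau_1<\dots<\tau_k$. Orienting each edge in both ways gives $n(p+\theta)$ arcs, and the edges at each node are linearly ordered by their frames. For an integer $g\geq1$, let $\phi_g$ send the arc $i\to j$ to the arc that leaves $j$ along the $g$-th edge after $\{i,j\}$, if there is one. This partial map is injective. It is undefined on at most $g$ of the arcs entering each node, hence on at most $ng$ arcs in all.

It follows that $\phi_{g_{k-1}}\circ\dots\circ\phi_{g_1}$ is defined on at least $n(p+\theta-g_1-\dots-g_{k-1})$ arcs. Each of them starts a nonbacktracking walk of length $k$, from which the arc and the integers $g_\ell$ can be recovered. Therefore
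\[
\bone^TP_k(\G)\bone\geq n\sum_{\substack{g_1,\dots,g_{k-1}\geq1\\ g_1+\dots+g_{k-1}\leq p}}\big(p-g_1-\dots-g_{k-1}+\theta\big).
\]
The sum has $\binom p{k-1}$ terms. For $\theta=0$, it counts the $k$-tuples of positive integers with sum at most $p$, and so equals $\binom pk$. This proves the bound.

For equality, take a suitably large and divisible $n$. Place $p+1$ edge-disjoint perfect matchings on $\theta n$ nodes, and $p$ on the remaining nodes, in successive frames. The number of nonbacktracking walks of length $k$ is then $\theta n\binom{p+1}k+(1-\theta)n\binom pk$, which equals the bound.
\end{proof}

With one edge per frame, Theorem~\ref{thm:match} bounds the number of increasing trails of length $k$ in an edge-ordered graph of mean degree $p+\theta$. The bound is positive for $k\leq\lceil p+\theta\rceil$, which recovers the theorem of Graham and Kleitman \cite{GK}.

\section{Examples}\label{sec:examples}

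\subsection{The role of the hypotheses}
Some condition such as balance is needed in Corollary~\ref{cor:f}. If every frame is the same transitive tournament, the mean degrees are $(n-1)/2$, but there are no walks of length $n$. The next example shows that \eqref{eq:intro1} does not hold term by term.

\begin{example}
{\rm Let $n=4$, let $G_{[1]}$ be the undirected path with nodes $1,2,3$, and let $G_{[2]}$ be the undirected path with nodes $1,4,3$, in these orders. Then $d_1=d_2=1$, and
\[
\bone^TA_{[1]}^2\bone=6,\qquad\bone^TA_{[1]}A_{[2]}\bone=2,\qquad\bone^TA_{[2]}^2\bone=6 .
\]
For regular frames with the same mean degrees, each of the three terms would equal $4$. Thus there are fewer walks that change frame, but the total $14$ still exceeds $n\,h_2(1,1)=12$.}
\end{example}

\subsection{Optimality of the constant two}
A single large star has mean degree close to $2$ and no nonbacktracking walk of length $3$. So the constant in \eqref{eq:nbt} cannot be lowered for very sparse frames. More surprisingly, it cannot be lowered for large mean degrees either, even in the weaker inequality \eqref{eq:nbtkatz}. By Theorem~\ref{thm:disjoint}, the latter phenomenon requires recurring edges, and so has no static counterpart.

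\begin{theorem}[Optimality]\label{thm:opt}
Let $0\leq c<2$ and $d_0\geq2$. There are a network $\G$ with simple frames, all of the same mean degree $d\geq d_0$, and a parameter $0<t<1/\rho(\mathcal{A})$, such that
\[
\bone^TP(\G,t)\bone<n\,\big(1-t(d-c)\big)^{-N}.
\]
In particular, $\bone^TP_k(\G)\bone<n\,h_k(d-c,\dots,d-c)$ for some $k$.
\end{theorem}

\begin{proof}
Split $n=qb$ nodes into $q$ groups of size $b\geq2$, and fix a spanning star in each group. Split $N=qm$ frames into $q$ consecutive periods of length $m$. In every frame of period $j$, let group $j$ carry a complete graph and let every other group carry its star. Then $\rho(\mathcal{A})=b-1$, and all frames have the same mean degree $d\leq b-1$, given by
\[
qd=b-1+2(q-1)(1-1/b).
\]
Choose $q$ with $2(q-1)>qc$. Then choose $b$ so large that $d\geq d_0$ and $q(d-c)>b-1$. By comparing derivatives at $t=0$, we can fix $0<t<1/(b-1)$ such that
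\begin{equation}\label{eq:rates}
\big(1-t(d-c)\big)^q<1-t(b-1).
\end{equation}
None of these choices depends on $m$.

A nonbacktracking walk stays within one group, say group $j$. It splits into three possibly empty parts, lying before, during and after period $j$. The first and third parts are nonbacktracking walks in a fixed star, so each has length at most $2$. From a given node, each can therefore be chosen in at most $1+Nb+(Nb)^2\leq3(Nb)^2$ ways. From a given node, the sum of $t^{\text{length}}$ over all walks within period $j$ is $(1-t(b-1))^{-m}$. As $t<1$, we conclude that
\[
\bone^TP(\G,t)\bone\leq9n\,(qmb)^4\,\big(1-t(b-1)\big)^{-m}.
\]
By \eqref{eq:rates}, this is smaller than $n(1-t(d-c))^{-qm}$ for large $m$. The last assertion follows by expanding both sides in powers of $t$.
\end{proof}

The frames in this construction have nodes of degree one. We do not know whether $2$ can be replaced by $1$ in \eqref{eq:nbt} when every frame is simple with minimum degree at least two, as it can for $N=1$ by \cite{AHL}.

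\appendix

\section{A level-set inequality for iterated integrals}\label{sec:app}
This appendix proves Proposition~\ref{prop:key}. We keep its notation and put $\pi_i:=x_i^2$, so that $\pi_i>0$ and $\sum_i\pi_i=1$. We first give each frame a duration and prove an inequality in continuous time. We then recover the discrete walk counts by choosing the durations at random.

\subsection{Frames of fixed duration}
Fix $\xi_1,\dots,\xi_N>0$ with sum $T$. Divide $[0,T]$ into consecutive intervals of lengths $\xi_1,\dots,\xi_N$, and let $\tau(s)$ be the index of the interval that contains $s$. For a bounded Borel function $z:[0,T]\to\R_{\geq0}^n$, define
\[
(\T z)_i(s):=\frac1{\pi_i}\int_s^T\big(B_{\tau(u)}\diamond_rz(u)\big)_i\,du,\qquad
L_k(z):=\sum_i\pi_i\,(\T^kz)_i(0).
\]
The operator $\T$ need not be linear if $r>0$. However, it preserves the pointwise order, and so does $L_k$. Moreover, let $z^y(s)$ be nonnegative, bounded, and jointly Borel in $(y,s)\in[0,m]\times[0,T]$. By Tonelli's theorem, $(\T z^y)(s)$ has the same properties. Since a minimum of integrals is at least the integral of the minimum, \eqref{eq:diamond} gives $\T(\int_0^mz^y\,dy)\geq\int_0^m\T z^y\,dy$. Iterating, we obtain
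\begin{equation}\label{eq:super}
L_k\Big(\int_0^mz^y\,dy\Big)\geq\int_0^mL_k(z^y)\,dy .
\end{equation}

A \emph{moving set} is a map $S:[0,T]\to2^V$ that is constant on each of finitely many intervals covering $[0,T]$. We write $\bone_S$ for the function $s\mapsto\bone_{S(s)}$, and define the \emph{mass} of $S$ by
\[
m(S):=\int_0^T\nu_{\tau(s)}\big(S(s)\big)\,ds .
\]

\begin{lemma}[Level-set inequality]\label{lem:level}
For every moving set $S$ and every $k\geq1$,
\[
L_k(\bone_S)\geq\frac{m(S)^k}{k!}.
\]
The inequality is strict if $k\geq2$ and $(\T\bone_S)_i(0)<m(S)$ for some $i$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all moving sets at once. The case $k=1$ follows by integrating \eqref{eq:cap} with $S'=\emptyset$.

Assume the inequality for some $k\geq1$. Put $m:=m(S)$ and $g:=\T\bone_S$. Each $g_i$ is continuous and nonincreasing, with $g_i(T)=0$. For $y\geq0$, let $\sigma_i(y)$ be the smallest $s\in[0,T]$ with $g_i(s)\leq y$, and define the moving set
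\[
S^y(s):=\{i:g_i(s)>y\}=\{i:s<\sigma_i(y)\}.
\]
Apply \eqref{eq:cap} to the pair $S(s)$, $S^y(s)$ and integrate over $s$. This gives
\begin{align}
m&\leq m(S^y)+\sum_i\int_{\sigma_i(y)}^T\big(B_{\tau(s)}\diamond_r\bone_{S(s)}\big)_i\,ds\notag\\
&=m(S^y)+\sum_i\pi_i\,g_i(\sigma_i(y))\ \leq\ m(S^y)+y .\label{eq:loss}
\end{align}
In words, passing to the level set at height $y$ costs at most $y$ in mass.

Next, the $i$-th entry of $\int_0^m\bone_{S^y(s)}\,dy$ is $\min\{g_i(s),m\}\leq g_i(s)$. By monotonicity, \eqref{eq:super}, the induction hypothesis and \eqref{eq:loss},
\[
L_{k+1}(\bone_S)=L_k(g)\geq\int_0^mL_k(\bone_{S^y})\,dy\geq\int_0^m\frac{(m-y)^k}{k!}\,dy=\frac{m^{k+1}}{(k+1)!}.
\]
This completes the induction.

Finally, suppose that $g_i(0)<m$ for some $i$. For $g_i(0)<y<m$ we have $g_i(\sigma_i(y))=g_i(0)<y$, so the last inequality in \eqref{eq:loss} is strict. Hence $L_k(\bone_{S^y})>(m-y)^k/k!$ on an interval of positive length, and the bound for $L_{k+1}(\bone_S)$ is strict.
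\end{proof}

\subsection{Frames of random duration}
Now let $\xi_1,\dots,\xi_N$ be independent exponential random variables of mean $1$, so that $\E\,\xi_\tau^j=j!$.

\begin{lemma}\label{lem:random}
For any real numbers $a_{\ell,\tau}$, where $1\leq\ell\leq k$ and $1\leq\tau\leq N$,
\[
\E\int_{0<s_1<\dots<s_k<T}\ \prod_{\ell=1}^ka_{\ell,\tau(s_\ell)}\,ds_1\cdots ds_k=\sum_{\tau_1\leq\dots\leq\tau_k}\ \prod_{\ell=1}^ka_{\ell,\tau_\ell}.
\]
In particular,
\begin{equation}\label{eq:hk}
h_k(\lambda_1,\dots,\lambda_N)=\frac1{k!}\,\E\Big(\sum_\tau\xi_\tau\lambda_\tau\Big)^k .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau_1\leq\dots\leq\tau_k$, and suppose that the index $\tau$ occurs $j_\tau$ times in this sequence. The part of the simplex on which $\tau(s_\ell)=\tau_\ell$ for all $\ell$ has volume $\prod_\tau\xi_\tau^{j_\tau}/j_\tau!$, whose expectation is $1$. This proves the first identity. Taking $a_{\ell,\tau}=\lambda_\tau$ gives the second.
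\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For a sequence of nodes $w$ that ends at $i$, define $v_0(w,s):=1$ and
\[
v_{k+1}(w,s):=\frac1{\pi_i}\int_s^T\sum_{j\notin X(w)}(B_{\tau(u)})_{ij}\,v_k(wj,u)\,du,
\]
where $wj$ is $w$ followed by $j$. Since $|X(w)|\leq r$, induction on $k$ and \eqref{eq:diamond} give $v_k(w,s)\geq(\T^k\bone)_i(s)$. Applying Lemma~\ref{lem:level} to the constant moving set $V$, we obtain, for every choice of the durations,
\begin{equation}\label{eq:pathwise}
\sum_i\pi_i\,v_k(i,0)\ \geq\ L_k(\bone)\ \geq\ \frac1{k!}\Big(\sum_\tau\xi_\tau\nu_\tau(V)\Big)^k .
\end{equation}

We have $(B_\tau)_{ij}/\pi_i=(A_{[\tau]})_{ij}\,x_j/x_i$, and the ratios $x_j/x_i$ telescope along a walk. Unfolding the recursion therefore shows that the left-hand side of \eqref{eq:pathwise} equals
\[
\sum_{i_0\cdots i_k\text{ obeying }X}x_{i_0}x_{i_k}\int_{0<s_1<\dots<s_k<T}\ \prod_{\ell=1}^k\big(A_{[\tau(s_\ell)]}\big)_{i_{\ell-1}i_\ell}\,ds_1\cdots ds_k .
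\]
By Lemma~\ref{lem:random}, its expectation is $x^TH_k^X(\G)x$. By \eqref{eq:hk}, the expectation of the right-hand side of \eqref{eq:pathwise} is $h_k(\nu_1(V),\dots,\nu_N(V))$. This proves the inequality.

For strictness, note that
\[
(\T\bone)_i(0)-m(V)=\sum_\tau\xi_\tau\Big(\frac{(B_\tau\diamond_r\bone)_i}{\pi_i}-\nu_\tau(V)\Big).
\]
If one of the coefficients on the right is negative, then the sum is negative with positive probability. On that event, Lemma~\ref{lem:level} makes \eqref{eq:pathwise} strict for $k\geq2$, and so the inequality between the expectations is strict.
\end{proof}

\end{document}
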